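\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LS}{\mathcal{B}^{\alpha}_d}
\newcommand{\HC}{\mathcal{C}^{\alpha}_d}
\newcommand{\Ku}{\overline{K}}
\newcommand{\Kl}{\underline{K}}
\newcommand{\wh}{\widehat}
\newcommand{\eop}{\hfill$\Box$\bigskip}

\title{Dimension-free constants and the price of efficiency in Monte Carlo quadrature for locally isotropic random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the mean squared error of stratified Monte Carlo quadrature can be reduced for random fields on $[0,1]^d$ whose incremental variance behaves locally like $c(t)|s|^\alpha$, $0<\alpha<2$. The competitors are linear quadratures, exact for constants, with $N$ random nodes and weights chosen independently of the field. The rate $N^{-(1+\alpha/d)}$ is optimal, so the question concerns the asymptotic constant as $N\to\infty$. For $d\ge2$, we determine the best constant up to an absolute factor. For $c\equiv1$, it is bounded above and below independently of $d$, whereas the stratified constant grows like $d^{\alpha/2}$. For $c\equiv1$ and $d=1$, or $d=2$ with nonnegative weights, we also find the price of approaching the best constant. If a sequence of quadratures comes within $\varepsilon$ of it, then its worst case constant on the H\"older class is at least of order $\varepsilon^{-1/2}$, and this order is attained. In the same cases, a sequence that is asymptotically optimal for the fractional Brownian field loses even the rate for another field with the same local behavior. The planar case uses recent Fourier certificates for the triangular lattice.
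\end{abstract}

\section{Introduction}

Let the integral of a random field $X(t)$, $t\in[0,1]^d$, be estimated from $N$ observations, and suppose that $\E(X(t+s)-X(t))^2\sim c(t)|s|^\alpha$ as $s\to0$. \citet{AS} showed that this local stationarity condition alone determines the asymptotic mean squared error of the stratified Monte Carlo quadrature (sMCQ) of \citet{Haber}. The error has the order $N^{-(1+\alpha/d)}$, and the same order holds uniformly on the corresponding H\"older class. We ask how much smaller the asymptotic constant can be made under the same assumptions. Our first answer is that, for $d\ge2$, a factor of order $d^{\alpha/2}$ can be gained by an unbiased quadrature with nonnegative weights, and that for constant $c$ no larger order is possible. Our second answer concerns $c\equiv1$ on the line and, for nonnegative weights, in the plane. There the best constant can be approached but not attained. Coming within $\varepsilon$ of it costs a factor of exact order $\varepsilon^{-1/2}$ on the H\"older class.

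Optimal rates for integration of random functions are surveyed in \citet{Ritter}. The constants for regular and locally lattice designs are derived in \citet{SteinA,SteinB} under assumptions on the spectral density; see also \citet{Neuenkirch} for fractional Brownian motion. Local stationarity, which goes back to \citet{Berman}, does not give pointwise control of a spectral density, and our results show that this difference matters. It is classical that systematic sampling can beat stratified sampling but is vulnerable to periodicities \citep{Madow,Cochran}. \citet{BJ} combine the advantages of random and regular nodes up to logarithmic factors. We are not aware of an earlier lower bound quantifying this conflict at the level of asymptotic constants.

Several of our tools are borrowed. Randomly dilated and shifted lattices are used by \citet{KN} and \citet{Ullrich}. Averaging over lattices by the formula of \citet{Siegel} is applied to energies in high dimensions by \citet{SS} and \citet{CdCI}. Our lower bounds follow the linear programming method of \citet{CE} and \citet{CK}. To allow weights of both signs, we use the Schur product inequality of \citet{Vybiral}, which \citet{KV} apply to rates of integration. In the plane, we use the auxiliary functions of \citet{OAIa,OAIb}.

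Notation is fixed below. Section 2 states the dimension-free bounds and then the trade-off. Section 3 evaluates some of the constants, and all proofs are collected in Section 4.

\subsection{Basic notation}

Let $\D:=[0,1]^d$ and $0<\alpha<2$. We write $|x|$ for the Euclidean norm and $\|Y\|:=(\E|Y|^2)^{1/2}$. For a quadratic mean continuous field $X$, put $I(X):=\int_\D X(t)dt$ and $d_X(s,t):=\|X(t)-X(s)\|^2$. We use the one component classes of \citet{AS}:

\noindent(i) $X\in\HC(\D,C)$ (\emph{H\"older class}) if $d_X(s,t)\le C|t-s|^\alpha$ for all $s,t\in\D$;

\noindent(ii) $X\in\LS(\D,c)$ (\emph{locally stationary class}) if $d_X(t,t+s)/(c(t)|s|^\alpha)\to1$ as $s\to0$ uniformly in $t$, where $c$ is positive and continuous on $\D$.

\noindent We set
$$
\beta:=1+\frac{\alpha}{d},\qquad \gamma:=\frac1{1+\beta},\qquad
\|c\|_\gamma:=\Big(\int_\D c(t)^\gamma dt\Big)^{1/\gamma},\qquad
A_\alpha:=\frac{1}{2\pi^{\alpha/2}\Gamma(1-\alpha/2)}.
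$$

A \emph{Monte Carlo quadrature} (MCQ) is a rule
$$
Q_N(X)=\sum_{i=1}^N w_iX(t_i),\qquad \sum_{i=1}^Nw_i=1,
$$
whose nodes $t_i\in\D$ and real weights $w_i$ have an arbitrary joint distribution and are independent of $X$. The normalization is natural because both classes are invariant under addition of constants. The rule is \emph{positive} if all $w_i\ge0$, and \emph{unbiased} if $\E Q_N(f)=I(f)$ for every integrable function $f$. Let $e^2(Q_N,X):=\|I(X)-Q_N(X)\|^2$. For a sequence $Q=(Q_N)$, denote by $\Kl(Q,X)$ and $\Ku(Q,X)$ the lower and upper limits of $N^\beta e^2(Q_N,X)$. Define
$$
K_*(c):=\inf_Q\sup_{X\in\LS(\D,c)}\Ku(Q,X),\qquad
H(Q):=\limsup_{N\to\infty}N^\beta\sup_{X\in\HC(\D,1)}e^2(Q_N,X).
$$
Thus $K_*(c)$ is the best constant that local stationarity can guarantee, and $H(Q)$ measures the robustness of $Q$.

The Fourier transform is $\wh\nu(\xi):=\int e^{-2\pi i\xi\cdot x}\nu(dx)$. For a finite signed measure $\nu$ on $\D$ with $\nu(\D)=0$,
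\begin{equation}\label{vario}
\Big\|\int Xd\nu\Big\|^2=-\frac12\iint d_X(s,t)\,\nu(ds)\nu(dt).
\end{equation}

\noindent\textbf{Example 1.} Let $B$ be the fractional Brownian field with $B(0)=0$ and $d_B(s,t)=|t-s|^\alpha$. It belongs to $\LS(\D,1)\cap\HC(\D,1)$. Put $G_s(x):=e^{-\pi s|x|^2}$ and $\lambda(ds):=\frac\alpha2A_\alpha s^{-1-\alpha/2}ds$, $s>0$. Then $|x|^\alpha/2=\int(1-G_s(x))\lambda(ds)$, so $B$ has the spectral density
\begin{equation}\label{phi}
\varphi(\xi)=\int_0^\infty \wh G_s(\xi)\lambda(ds)=C_\varphi|\xi|^{-d-\alpha},\qquad
C_\varphi=\frac{\alpha A_\alpha\Gamma((d+\alpha)/2)}{2\pi^{(d+\alpha)/2}}.
\end{equation}
This means that, for every finite complex measure $\nu$ on $\D$,
\begin{equation}\label{spec}
\Big\|\int Bd\nu\Big\|^2=\int_{\R^d}|\wh\nu(\xi)-\wh\nu(0)|^2\varphi(\xi)d\xi .
\end{equation}

\section{Results}

We begin with a lower bound valid for all quadratures.

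\begin{theorem}\label{T1}
Let $d\ge1$. For every positive continuous $c$, there is a centered Gaussian field $X\in\LS(\D,c)$ such that every sequence $Q$ of MCQs satisfies
$$
\Kl(Q,X)\ge\frac{d}{d+\alpha}\,A_\alpha\|c\|_\gamma .
$$
For $c\equiv1$, one can take $X=B$.
\end{theorem}

All our upper bounds come from the following construction. We denote the dual of a lattice $\Lambda$ by $\Lambda^*$.

\begin{proposition}\label{P1}
Let $\Lambda$ be a random lattice with values in a compact set of lattices of covolume one in $\R^d$. Let $\tau$ be independent of $\Lambda$ and uniform on $[1-\delta,1+\delta]$, $0\le\delta\le1/2$. Suppose that, for all measurable $\psi\ge0$,
\begin{equation}\label{sigma}
\E\sum_{k\in\Lambda^*\setminus\{0\}}\psi(\tau^{1/d}k)=\int\psi(\xi)\sigma(\xi)d\xi,
\qquad\text{where } 0\le\sigma(\xi)\le M\mathbf 1_{\{|\xi|\ge r\}}
\end{equation}
for some $M,r>0$. Then for every positive continuous $c$ and $\varepsilon>0$, there is a sequence $Q$ of positive unbiased MCQs such that
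$$
\Ku(Q,X)\le(1+\varepsilon)\|c\|_\gamma\int\varphi(\xi)\sigma(\xi)d\xi\quad\text{for all }X\in\LS(\D,c).
$$
If $c$ is constant, the same sequence satisfies $H(Q)\le\frac45M\big(d/(2\pi^2r^2)\big)^{\alpha/2}$.
\end{proposition}

For a suitable random lattice, this matches Theorem \ref{T1} up to an absolute factor. Let $\theta_d:=(1-(4\pi d)^{-1/2})^{-1}$, so that $\theta_d<5/4$ for $d\ge2$ and $\theta_d\to1$.

\begin{theorem}\label{T2}
Let $d\ge2$. For every positive continuous $c$,
\begin{equation}\label{two}
\frac{d}{d+\alpha}\,A_\alpha\|c\|_\gamma\le K_*(c)\le\theta_d\,e^{\alpha/2}A_\alpha\|c\|_\gamma .
\end{equation}
The upper bound is achieved by a sequence $Q$ of positive unbiased MCQs, which for constant $c$ also satisfies $H(Q)\le1$. Every sequence of MCQs has $H(Q)\ge1/(32\pi)$.
\end{theorem}

For the sMCQ on a cross regular grid with generating density $h$, Theorem 1 of \citet{AS} gives $N^\beta e^2\to v(c,h)$, where
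$$
v(c,h):=\int_\D \frac{c(t)\,b(t)}{h(t_1)\cdots h(t_d)}\,dt .
$$
Here $2b(t)$ is the mean $\alpha$-th power of the distance between two independent uniform points in a box with sides $1/h(t_1),\dots,1/h(t_d)$. Theorem \ref{T2} gives the possible gain over this constant.

\begin{corollary}\label{C1}
Let $d\ge2$. For all positive continuous $c$ and positive continuous densities $h$,
$$
\frac{v(c,h)}{K_*(c)}\ge\frac1{37}\,\Gamma(1-\alpha/2)\,d^{\alpha/2}.
$$
For constant $c$ and the uniform grid, the ratio is at most $2\,\Gamma(1-\alpha/2)\,d^{\alpha/2}$.
\end{corollary}

\begin{remark}
These statements concern $N\to\infty$ for fixed $d$. We do not claim that the sample size at which the gain appears is moderate when $d$ is large.
\end{remark}

\subsection{The price of approaching the best constant}

In this subsection, $c\equiv1$ and $d\in\{1,2\}$. Let $\Lambda_1:=\mathbb Z$, let $\Lambda_2$ be the triangular lattice of covolume one, and put
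$$
z_d:=\sum_{k\in\Lambda_d^*\setminus\{0\}}\varphi(k).
$$
By the functional equation of the Riemann zeta function, $z_1=-\zeta(-\alpha)$. The next theorem shows how the H\"older constant deteriorates near $z_d$.

\begin{theorem}\label{T3}
Let $d\in\{1,2\}$. There are positive $C_1,C_2,\varepsilon_0$, depending only on $\alpha$, such that the following holds for $0<\varepsilon\le\varepsilon_0$.

\noindent{\rm(i)} Some sequence $Q$ of positive unbiased MCQs satisfies
$$
\Ku(Q,X)\le z_d+\varepsilon\ \text{ for all }X\in\LS(\D,1),\qquad H(Q)\le C_2\,\varepsilon^{-1/2}.
$$
{\rm(ii)} Let $Q$ be any sequence of MCQs, assumed positive if $d=2$. Then $\Kl(Q,B)\ge z_d$, and
$$
\Kl(Q,B)\le z_d+\varepsilon\quad\text{implies}\quad H(Q)\ge C_1\,\varepsilon^{-1/2}.
$$
\end{theorem}

In the limiting case, the loss is visible on a single locally stationary field.

\begin{corollary}\label{C2}
Let $d\in\{1,2\}$ and let $Q$ be a sequence of MCQs, positive if $d=2$, with $\Kl(Q,B)=z_d$. Then there is a Gaussian field $X\in\LS(\D,1)$ with stationary isotropic increments such that
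$$
\limsup_{N\to\infty}N^{1+\alpha/d}e^2(Q_N,X)=\infty .
$$
Hence the infimum defining $K_*(1)$, restricted to positive rules if $d=2$, equals $z_d$ and is not attained.
\end{corollary}

\begin{remark}
For $d=2$, Theorem \ref{T3}(ii) and Corollary \ref{C2} rely on results from the preprints \citet{OAIa,OAIb}, stated as {\rm(F1)--(F3)} in Section 4. Nothing else depends on them. We do not know whether the lower bound of order $\varepsilon^{-1/2}$ holds for signed weights in the plane, or has an analogue for $d\ge3$.
\end{remark}

\section{Numerical Examples}

The values below are obtained from the formulas, with $\alpha=1$, $c\equiv1$ and $A_1=1/(2\pi)$.\medskip

\noindent\textbf{Example 2.} For the uniform grid, $v=\frac12\E Y^{1/2}$, where $Y$ is the squared distance between two independent uniform points of $\D$. H\"older's inequality gives
$$
v\ge\tfrac12(\E Y)^{3/2}(\E Y^2)^{-1/2}=\tfrac12(d/6)^{1/2}(1+7/(5d))^{-1/2}.
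$$
The table compares this bound with \eqref{two}.
\begin{center}
\begin{tabular}{r|ccc}
$d$&$K_*(1)\ge$&$K_*(1)\le$&$v\ge$\\\hline
10&0.144&0.289&0.604\\
100&0.157&0.271&2.027\\
1000&0.158&0.265&6.450
\end{tabular}
\end{center}

\noindent\textbf{Example 3.} For $d=1$, the uniform sMCQ has $\Ku(Q,B)=H(Q)=1/6$. The midpoint rule attains $z_1=1/12$ for Brownian motion. However, for independent standard normal $\zeta_1,\zeta_2$, the process $(4\pi N)^{-1/2}(\zeta_1\cos2\pi Nt+\zeta_2\sin2\pi Nt)$ is in the H\"older class with $C=1$, and its midpoint mean squared error is $1/(4\pi N)$. Proposition \ref{P1} with $\Lambda=\mathbb Z$ lies between these two rules. It gives constants arbitrarily close to $1/(12(1-\delta^2))$ with $H(Q)=\mathrm O(1/\delta)$.

\section{Proofs}

For $R>0$ and a finite signed measure $\nu$, let
$$
\varphi_R(\xi):=C_\varphi(R^2+|\xi|^2)^{-(d+\alpha)/2},\qquad \mathcal E_R(\nu):=\int\varphi_R|\wh\nu|^2d\xi .
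$$
Then
\begin{equation}\label{scale}
N^\beta\varphi_R(\xi)=\varphi_{RN^{-1/d}}(N^{-1/d}\xi)\ge\varphi_R(N^{-1/d}\xi).
\end{equation}
We call a real, even, continuous and integrable function $g$ with $g(0)\ge0$ \emph{admissible} if $\wh g/\varphi_1$ is bounded and
\begin{equation}\label{adm}
\sum_{i,j=1}^nw_iw_jg(x_i-x_j)\ge\frac{g(0)}n\Big(\sum_{i=1}^nw_i\Big)^2
\end{equation}
for all $n$, all $x_i\in\R^d$ and all real $w_i$. If \eqref{adm} is required only for $w_i\ge0$, we call $g$ \emph{weakly admissible}. This weaker inequality holds whenever $g\ge0$, as one sees by dropping the terms with $i\ne j$. Both notions are invariant under dilations and multiplication by positive numbers.

\begin{lemma}[\citealp{Vybiral}]\label{L1}
Inequality \eqref{adm} holds for all real weights if $g$ is a mixture, with a positive mixing measure, of squares of real positive definite functions.
\end{lemma}

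\noindent\textit{Proof.} By linearity, we may assume $g=m^2$, where $m(x_i-x_j)=u_i\cdot u_j$ with $u_i\in\R^n$. For the symmetric matrix $T=\sum_iw_iu_iu_i^{\top}$, inequality \eqref{adm} reads $\operatorname{tr}T^2\ge(\operatorname{tr}T)^2/n$.\eop

\begin{lemma}\label{L2}
Let $b\in L^2(\D)$ and $p,R>0$. For $N$ in an infinite set of integers, let $\mu_N$ be a random signed measure supported by at most $pN$ points of $\D$, and put $\nu_N:=\mu_N-b\,dx$. Suppose that $N^\beta\E\,\mathcal E_R(\nu_N)$ is bounded. Then, for every admissible $g$,
$$
\liminf_{N\to\infty}\E\int\wh g(N^{-1/d}\xi)|\wh\nu_N(\xi)|^2d\xi\ge\frac{g(0)}p\Big(\int b\Big)^2-\wh g(0)\int b^2 .
$$
If all $\mu_N$ are nonnegative, weak admissibility suffices.
\end{lemma}

\noindent\textit{Proof.} Let $g_N(x):=Ng(N^{1/d}x)$, so that $\wh g_N(\xi)=\wh g(N^{-1/d}\xi)$. We integrate the identity
$$
|\wh\nu_N|^2=|\wh\mu_N|^2-|\wh b|^2-2\operatorname{Re}\big(\wh\nu_N\overline{\wh b}\,\big)
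$$
against $\wh g_N$. By \eqref{adm}, the first integral is at least $g(0)\mu_N(\D)^2/p$. For $\chi\in C_c^\infty(\R^d)$ equal to one on $\D$, we have $\nu_N(\D)^2\le\mathcal E_R(\nu_N)\int|\wh\chi|^2/\varphi_R$. Hence $\mu_N(\D)\to\int b$ in mean square. The second integral tends to $\wh g(0)\int b^2$. For the third,
$$
\Big|\int\wh g_N\wh\nu_N\overline{\wh b}\,\Big|^2\le N^\beta\mathcal E_R(\nu_N)\int\frac{\wh g_N^{\,2}}{N^\beta\varphi_R}|\wh b|^2 .
$$
The fraction is uniformly bounded by \eqref{scale} and tends to zero pointwise. So this term tends to zero in mean square.\eop

\noindent\textit{Proof of Theorem \ref{T1}.} \emph{The field.} Choose polynomials $q_m$ with $(1-2^{-m})c<q_m<(1-2^{-m-1})c$ on $\D$, $m\ge1$, and let $q_0:=0$. The functions $a_m:=(q_m-q_{m-1})^{1/2}$ are positive and Lipschitz on $\D$, and $\sum a_m^2=c$ uniformly. Let $Y_m$ be independent centered stationary Gaussian fields with spectral densities $\varphi_{R_m}$. Their variances $\sigma_m^2$ are proportional to $R_m^{-\alpha}$. We choose $R_m$ so large that $\sum\sigma_m^2(\max a_m^2+\operatorname{Lip}(a_m)^2)<\infty$, and put $X:=\sum a_mY_m$. Then
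$$
d_X(t,t+s)=\sum_m\sigma_m^2(a_m(t+s)-a_m(t))^2+\sum_ma_m(t)a_m(t+s)d_{Y_m}(0,s).
$$
The first sum is $\mathrm O(|s|^2)$. By scaling and monotone convergence, $d_{Y_m}(0,s)/|s|^\alpha$ is at most one and tends to one as $s\to0$. Since $\sum_{m>L}a_m(t)a_m(t+s)\le\max(c-q_L)$, it follows that $X\in\LS(\D,c)$. Moreover, for $R\ge\max(R_1,\dots,R_L)$,
\begin{equation}\label{layers}
\Big\|\int Xd\nu\Big\|^2=\sum_m\mathcal E_{R_m}(a_m\nu)\ge\sum_{m\le L}\mathcal E_R(a_m\nu).
\end{equation}
For $X=B$ and $\nu(\D)=0$, the resulting inequality holds with $L=1$ and $a_1=q_1=1$, by \eqref{spec}. The rest of the proof covers both cases.

\emph{Localization.} Let $\chi_j$ be finitely many real functions in $C_c^\infty(\R^d)$ with $\sum\chi_j^2\le1$, and let $\eta>0$. We claim that, for all sufficiently large $R$ and all $\nu$,
\begin{equation}\label{ims}
\sum_j\mathcal E_R(\chi_j\nu)\le(1+\eta)\mathcal E_R(\nu).
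\end{equation}
Indeed, $u:=\varphi_R^{1/2}$ satisfies $|u(\xi)-u(\xi-y)|\le\omega_R(y)u(\xi-y)$, where $\omega_R(y):=(1+|y|/R)^{(d+\alpha)/2}-1$. Define $f\in L^2(\R^d)$ by $\wh f=u\wh\nu$. Comparing $u\,(\wh\chi_j*\wh\nu)$ with $\wh\chi_j*\wh f$ by Young's inequality, we get
$$
\mathcal E_R(\chi_j\nu)^{1/2}\le\|\chi_jf\|_{L^2}+\|f\|_{L^2}\int\omega_R|\wh\chi_j|.
$$
The last integral tends to zero as $R\to\infty$, and $\sum_j\|\chi_jf\|_{L^2}^2\le\|f\|_{L^2}^2=\mathcal E_R(\nu)$. This proves \eqref{ims}.

\emph{The test function.} Let $g:=\int_1^\infty G_s\lambda(ds)$. By \eqref{phi}, $0\le\wh g\le\min(\wh g(0),\varphi)$. As $G_s=G_{s/2}^2$, Lemma \ref{L1} shows that $g$ is admissible. Also,
$$
g(0)=A_\alpha,\qquad\wh g(0)=\frac{\alpha A_\alpha}{d+\alpha},\qquad \ell:=g(0)-\wh g(0)=\frac{dA_\alpha}{d+\alpha}.
$$
For $\rho>0$, the function $g_\rho(x):=\rho^{-\alpha/d}g(\rho^{1/d}x)$ has the bounded transform $\wh g_\rho(\xi)=\rho^{-\beta}\wh g(\rho^{-1/d}\xi)\le\varphi(\xi)$. By the equality in \eqref{scale}, for fixed $\rho$ and $R$,
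\begin{equation}\label{minor}
\wh g_\rho(N^{-1/d}\xi)\le(1+\mathrm o(1))N^\beta\varphi_R(\xi)\quad\text{uniformly in }\xi .
\end{equation}

\emph{The bound.} Replacing $Q_N$ by a realization whose error is at most the mean, we may assume that it is deterministic. Let $\nu_N:=\sum w_i\delta_{t_i}-\mathbf 1_\D dx$. We may assume that $K:=\Kl(Q,X)<\infty$, and we pass to a subsequence along which it is a limit.

Fix $0<\eta<1/2$ and $L$ with $q_L\ge(1-\eta)c$. Split $\D$ into congruent cubes $\D_j$ of volume $v$, and let $c_j$ be the value of $c$ at the center of $\D_j$. Along a further subsequence, the proportion of nodes in the interior of each $\D_j$ converges. Define $\rho_j$ so that $v\rho_j$ equals this limit plus $\eta v$. Then $\rho_j>0$ and $\sum v\rho_j\le1+\eta$.

Take smooth $0\le\chi_j\le1$ with compact support in the interior of $\D_j$, and take $R$ so large that \eqref{layers} and \eqref{ims} hold. Apply Lemma \ref{L2} to $\chi_ja_m\nu_N$ with $b=\chi_ja_m$, $p=v\rho_j$ and the function $g_{\rho_j}$. With \eqref{minor}, this gives
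$$
(1+\eta)K\ge\sum_j\rho_j^{-\beta}\sum_{m\le L}\Big[\frac{g(0)}v\Big(\int\chi_ja_m\Big)^2-\wh g(0)\int\chi_j^2a_m^2\Big].
$$
Now let $\chi_j\to\mathbf 1_{\D_j}$ almost everywhere. If $v$ is small, uniform continuity of $a_1,\dots,a_L$ shows that each inner sum becomes at least $(1-2\eta)\ell vc_j$. Since $\beta\gamma=1-\gamma$, H\"older's inequality yields
\begin{equation}\label{holder}
\sum_jvc_j\rho_j^{-\beta}\ge\Big(\sum_jvc_j^\gamma\Big)^{1/\gamma}\Big(\sum_jv\rho_j\Big)^{-\beta}.
\end{equation}
Letting $v\to0$ and then $\eta\to0$, we obtain $K\ge\ell\|c\|_\gamma$.\eop

\noindent\textit{Proof of Proposition \ref{P1}.} \emph{A rule on one block.} Fix a small $\eta>0$ and $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[\eta,1-\eta]^d$. Let $n$ be the $d$-th power of a large integer. Put $\Lambda':=(n\tau)^{-1/d}\Lambda$ and, given $\Lambda'$, let $U$ be uniform on $\R^d/\Lambda'$. The rule $Q^\circ$ is built in three steps.

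(a) Every $x\in\Lambda'+U$ with $\chi(x)>0$ is a node with weight $\chi(x)/(n\tau)$.

(b) Split $\D$ into $n$ congruent cubes. In every cube $A$ with $m_A:=\int_A(1-\chi)>0$, draw independently a node with density $(1-\chi)/m_A$ and give it the weight $m_A$.

(c) Let $\Delta$ be the total weight in (a) minus $\int\chi$. Subtract $\Delta$ from the weight of the node drawn in the cube containing the origin.

By Poisson summation and compactness, $|\Delta|\le\sum_{k\in\Lambda'^*\setminus\{0\}}|\wh\chi(k)|=\mathrm O(n^{-p})$ for every $p$, uniformly in $(\Lambda,\tau,U)$. The weight changed in (c) equals $1/n$ for large $n$. Hence the weights are nonnegative and sum to one. Given $(\Lambda,\tau)$, the variable $\Delta$ has mean zero and is independent of the nodes in (b), so $Q^\circ$ is conditionally unbiased. Step (a) uses at most $n(\tau+\mathrm o(1))$ nodes, and step (b) at most $n(2d\eta+\mathrm o(1))$. For large $n$, the total is at most $n(\tau+3d\eta)$.

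\emph{Its error.} Let $X\in\HC(\D,1)$. We may assume that $X(0)=0$. The contribution of (c) is $\mathrm O(n^{-p})$ for every $p$. The errors of (a) and (b), as estimates of $\int\chi X$ and $\int(1-\chi)X$, are uncorrelated. The mean squared error of (b) is
$$
\frac12\sum_A\int_A\int_A(1-\chi(s))(1-\chi(t))d_X(s,t)\,ds\,dt\le C_d\,\eta\,n^{-\beta},
$$
where $C_d$ depends only on $d$. Extend $V:=\chi X$ by zero and put $P(\xi):=\|\wh V(\xi)\|^2$. By Parseval's identity on $\R^d/\Lambda'$ and \eqref{sigma}, the mean squared error of (a) is
\begin{equation}\label{lat}
\E\sum_{k\in\Lambda'^*\setminus\{0\}}P(k)=\int P(n^{1/d}\xi)\sigma(\xi)d\xi .
\end{equation}

For $X=B$, formula \eqref{spec} gives $P(\xi)=\int|\wh\chi(\xi+y)-\wh\chi(\xi)|^2\varphi(y)dy$. For $|y|\le|\xi|/2$, the integrand is $\mathrm O(|\xi|^{-p})\min(1,|y|^2)\varphi(y)$ for every $p$. For $|y|>|\xi|/2$, the term $\wh\chi(\xi)$ is negligible and $\varphi(y)\le2^{d+\alpha}\varphi(\xi)$. Dominated convergence in the variable $\xi+y$ shows that $P(\xi)/\varphi(\xi)\to\int\chi^2\le1$ as $|\xi|\to\infty$. Since $\sigma$ vanishes near the origin,
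\begin{equation}\label{blockB}
n^\beta e^2(Q^\circ,B)\le\int\varphi\sigma+C_d\eta+\mathrm o(1)\quad\text{as }n\to\infty .
\end{equation}

For general $X\in\HC(\D,1)$ with $X(0)=0$, Plancherel's identity gives
$$
2\int(1-\cos2\pi\xi\cdot y)P(\xi)d\xi=\int\|V(x+y)-V(x)\|^2dx\le(|y|^{\alpha/2}+C_\chi|y|)^2 ,
$$
with $C_\chi$ independent of $X$. The inequality follows from the H\"older condition if $|y|<\operatorname{dist}(\operatorname{supp}\chi,\partial\D)$, and from the bound $\|X(t)\|^2\le d^{\alpha/2}$ otherwise. Let $\rho:=rn^{1/d}$, and average over a centered normal vector $y$ with covariance $(2\pi^2\rho^2)^{-1}$ times the identity. The mean of the cosine is $e^{-|\xi|^2/\rho^2}$, so Jensen's inequality yields
$$
2(1-e^{-1})\int_{|\xi|\ge\rho}P(\xi)d\xi\le(1+\mathrm o(1))\Big(\frac d{2\pi^2\rho^2}\Big)^{\alpha/2}.
$$
The right side of \eqref{lat} is at most $(M/n)\int_{|\xi|\ge\rho}P$. Therefore
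\begin{equation}\label{blockH}
n^\beta\sup_{X\in\HC(\D,1)}e^2(Q^\circ,X)\le\frac{M}{2(1-e^{-1})}\Big(\frac d{2\pi^2r^2}\Big)^{\alpha/2}+C_d\eta+\mathrm o(1).
\end{equation}

\emph{The composite rule.} Now keep $\eta$ and $n$ fixed and let $N\to\infty$. Split $\D$ into a fixed number of congruent cubes $\D_j$ of volume $v$, using a single cube if $c$ is constant. Put
$$
c_j:=\max_{\D_j}c,\qquad p_j:=\frac{c_j^\gamma}{\sum_ic_i^\gamma},\qquad J:=\frac{N-n}{n(1+3d\eta)}.
$$
Split $\D_j$ into $\lfloor(p_jJ)^{1/d}\rfloor^d$ congruent cubic blocks, and apply a rescaled copy of $Q^\circ$ in each block. All copies use the same $\Lambda$, and they use $\tau$ and $2-\tau$ alternately. The shifts and the nodes in (b) are drawn independently. The resulting rule $Q_N$ is positive and unbiased, and the alternation ensures that it has at most $N$ nodes. For the finitely many $N$ for which the construction fails, we use simple Monte Carlo.

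Given $(\Lambda,\tau)$ and $X$, the block errors are independent with mean zero, so their mean squares add. The error measure of a block of volume $u$ has total variation at most $2u$. Thus, by \eqref{vario}, a block in $\D_j$ contributes at most $u^{1+\beta}(c_je^2(Q^\circ,B)+\mathrm o(1))$ for $X\in\LS(\D,c)$, uniformly over the blocks. Summation gives
$$
\Ku(Q,X)\le(1+3d\eta)^\beta\,n^\beta e^2(Q^\circ,B)\Big(\sum_jvc_j^\gamma\Big)^{1/\gamma}.
$$
For constant $c$, scaling shows in the same way that $H(Q)$ is at most $(1+3d\eta)^\beta$ times the left side of \eqref{blockH}. Since $1/(2(1-e^{-1}))<4/5$, both assertions follow from \eqref{blockB} and \eqref{blockH} on taking $v$ and $\eta$ small and then $n$ large.\eop

\noindent\textit{Proof of Theorem \ref{T2}.} The lower bound in \eqref{two} is Theorem \ref{T1}. For the upper bound, let $\mathcal L$ have the invariant probability distribution on the lattices of covolume one in $\R^d$, $d\ge2$. The theorem of \citet{Siegel} states that $\E\sum_{k\in\mathcal L\setminus\{0\}}\psi(k)=\int\psi$ for measurable $\psi\ge0$.

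Put $r:=(d/(2\pi e))^{1/2}$. By Stirling's inequality, the ball of radius $r$ has volume
\begin{equation}\label{ball}
\frac{(d/(2e))^{d/2}}{\Gamma(1+d/2)}<(\pi d)^{-1/2}.
\end{equation}
Nonzero lattice vectors come in pairs. Hence, with probability greater than $1/\theta_d$, the lattice $\mathcal L$ has no nonzero vector shorter than $r$. Let $\Lambda^*$ be distributed as $\mathcal L$ conditioned on this event, which is compact by Mahler's criterion. Then \eqref{sigma} holds with $\delta=0$ and some $M<\theta_d$. By \eqref{phi} and the inequality $\Gamma(x+s)\le x^s\Gamma(x)$, $0\le s\le1$,
$$
\int_{|\xi|\ge r}\varphi(\xi)d\xi=A_\alpha\frac{\Gamma((d+\alpha)/2)}{\Gamma(d/2)}(\pi r^2)^{-\alpha/2}\le A_\alpha e^{\alpha/2}.
$$
Proposition \ref{P1} with $1+\varepsilon=\theta_d/M$ gives the upper bound in \eqref{two}. For constant $c$, it also gives $H(Q)\le\frac45\theta_d(e/\pi)^{\alpha/2}\le1$.

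Finally, let $X$ be centered with covariance function $aG_s$, where $s:=(4N)^{2/d}$ and $a:=\frac12(\pi s)^{-\alpha/2}$. As $1-e^{-u}\le u^{\alpha/2}$, we have $X\in\HC(\D,1)$. Lemma \ref{L1} gives $\|Q_N(X)\|^2\ge a/N$, while $\|I(X)\|^2\le a\int G_s=a/(4N)$. By the triangle inequality, $e^2(Q_N,X)\ge a/(4N)\ge N^{-\beta}/(32\pi)$.\eop

\noindent\textit{Proof of Corollary \ref{C1}.} Among sets $A$ of given volume, $\int_A|x-y|^\alpha dy$ is smallest for the ball centered at $x$. By \eqref{ball}, the ball of volume one has radius greater than $(d/(2\pi e))^{1/2}$. With the probability density $p(t):=h(t_1)\cdots h(t_d)$, we obtain
$$
v(c,h)\ge\frac{d}{2(d+\alpha)}\Big(\frac d{2\pi e}\Big)^{\alpha/2}\int_\D c\,p^{-\beta}
\ge\frac14\Big(\frac d{2\pi e}\Big)^{\alpha/2}\|c\|_\gamma ,
$$
by the integral form of \eqref{holder}. For constant $c$ and $h\equiv1$, Jensen's inequality gives $v(c,h)\le\frac c2(d/6)^{\alpha/2}$. Both claims now follow from \eqref{two}, since $5e^2<37$.\eop

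Let $r_1:=1$ and $r_2:=(2/\sqrt3)^{1/2}$ be the lengths of the shortest nonzero vectors of $\Lambda_1^*$ and $\Lambda_2^*$. For Theorem \ref{T3}, we need test functions whose transforms stay below $\varphi$ by a multiple of $(r_d-|\xi|)_+^2$. On the line, we start from a band-limited minorant of Beurling--Selberg type \citep[cf.][Proposition 9.6]{CK}. Its gap is only cubic at $|\xi|=1$, so we add a perturbation. Write $F(x):=(\sin\pi x/(\pi x))^2$, so that $\wh F(\xi)=(1-|\xi|)_+$.

\begin{lemma}\label{L3}
For $d=1$, there are an admissible function $g$ and $\kappa>0$ such that
$$
g(0)-\wh g(0)=z_1,\qquad\varphi(\xi)-\wh g(\xi)\ge\kappa(1-|\xi|)_+^2,\quad\xi\ne0 .
$$
\end{lemma}

\noindent\textit{Proof.} For $a>0$, let $p_a(x):=a^2/(a^2+x^2)$, so that $\wh p_a(\xi)=\pi ae^{-2\pi a|\xi|}$. Put $\lambda_1(da):=\pi^{-1}\sin(\pi\alpha/2)a^{\alpha-1}da$. Then $|x|^\alpha/2=\int(1-p_a(x))\lambda_1(da)$, and hence $\varphi=\int\wh p_a\lambda_1(da)$. Since $F(ia)=(\sinh\pi a/(\pi a))^2$, the measure $\lambda_2(da):=\lambda_1(da)/F(ia)$ is finite. Define
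$$
g_0:=F\int_0^\infty p_a\,\lambda_2(da),\qquad f_a:=p_a-\frac{p_aF}{F(ia)} .
$$
We have $F(x)=2\int_0^1(1-u)\cos(2\pi ux)du$ and
$$
\frac{\cosh2\pi au-\cos2\pi ux}{a^2+x^2}=\frac\pi a\int_{-u}^u\sinh\big(2\pi a(u-|\xi|)\big)e^{2\pi i\xi x}d\xi .
$$
Consequently,
$$
\wh f_a(\xi)=\frac{2\pi a}{F(ia)}\int_0^1(1-u)\sinh\big(2\pi a(u-|\xi|)_+\big)du .
$$
Thus $\varphi-\wh g_0=\int\wh f_a\lambda_1(da)$ is nonincreasing in $|\xi|$, positive for $0<|\xi|<1$, and zero for $|\xi|\ge1$. The function $g_0$ is $\mathrm O(x^{-2})$ and vanishes at the nonzero integers. Poisson summation therefore gives $g_0(0)-\wh g_0(0)=\sum_{k\ne0}\varphi(k)=z_1$.

Consider multiplication by $1-\cos2\pi x$ and the operator $f\mapsto f-\frac12(f(\cdot+1)+f(\cdot-1))$. These two operators commute, and the Fourier transform interchanges them. Applying both to $e^{-\pi x^2}$, we find that
$$
\psi(x):=2\sin^2(\pi x)\,e^{-\pi x^2}(1-e^{-\pi}\cosh2\pi x)
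$$
satisfies $\wh\psi=\psi$ and $\psi(0)=0$. Since $\cosh(3\pi/2)>e^\pi$, we have $-\psi(\xi)\ge C(1-|\xi|)_+^2$ for $|\xi|\ge3/4$, with some $C>0$. For $0<|\xi|\le3/4$, the difference $\varphi-\wh g_0$ is bounded away from zero. Hence, for every small $\eta>0$, the function
$$
g:=g_0+\eta\,\lambda_2([1,2])\,\psi
$$
has the two stated properties, and $\wh g/\varphi_1$ is bounded.

It remains to prove \eqref{adm}. Write $\psi=Fk$, where $k(x):=2\pi^2x^2e^{-\pi x^2}(1-e^{-\pi}\cosh2\pi x)$. Then $g$ is the $\lambda_2$-mixture of the functions $Fp_a$, $a\notin[1,2]$, and $F(p_a+\eta k)$, $a\in[1,2]$. The function $p_a^{1/2}$ is a mixture of Gaussians. So $m_a(x):=p_a(x)^{1/2}\sin(\pi x)/(\pi x)$ is positive definite, and $Fp_a=m_a^2$. For $a\in[1,2]$, put $b:=(3/2)^{1/2}a$. A direct calculation gives
$$
p_a+\eta k=\tfrac23\,p_b(1+u),\qquad u(x):=\tfrac12p_a(x)+\tfrac32\eta\,(1+x^2/b^2)k(x).
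$$
The transform of $(1+x^2/b^2)k(x)$ is real and $\mathrm O(e^{-\xi^2})$ uniformly in $a\in[1,2]$, whereas $\wh p_a(\xi)\ge\pi e^{-4\pi|\xi|}$. Thus $\wh u\ge0$ for small $\eta$, and $\int\wh u=u(0)=1/2$. It follows that
$$
F(x)(p_a(x)+\eta k(x))=\frac13m_b(x)^2+\frac43\int\big(m_b(x)\cos\pi\xi x\big)^2\,\wh u(\xi)d\xi .
$$
Each function $m_b(x)\cos\pi\xi x$ is positive definite, so Lemma \ref{L1} applies to $g$.\eop

In the plane, we use the following facts.

\noindent(F1) For every $s>0$, there is a real radial Schwartz function $f_s$ on $\R^2$ with $f_s\le G_s$ and $\wh f_s\ge0$, such that $f_s=G_s$ on $\Lambda_2\setminus\{0\}$ and $\wh f_s=0$ on $\Lambda_2^*\setminus\{0\}$ \citep[Lemma 6.2]{OAIa}.

\noindent(F2) For these functions, there is $\kappa_0>0$ such that $\wh f_s(\xi)\ge\kappa_0(r_2-|\xi|)_+^2$ for $1\le s\le2$. Indeed, for $s\ge1$, put $y=|\xi|^2/r_2^2$ and $k=\pi(r_2^2s-2/5)$. Then $\wh f_s(\xi)=ke^{-k}e^{-2\pi y/5}F_2(y)$, where $F_2(y)\ge0.000888\,(1-y)^2$ for $0\le y\le1$. This estimate comes from the proof of Lemma 5.2 in \citet{OAIa}, and is recorded in \citet[proof of Lemma 4.2, Steps 1--3]{FP}.

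\noindent(F3) There is a real radial Schwartz function $f$ on $\R^2$ with $\wh f\ge0$, $\wh f(0)=1$, $f(0)=2/\sqrt3$, and $f(x)\le0$ for $|x|\ge1$ \citep{OAIb}.\bigskip

\noindent\textit{Proof of Theorem \ref{T3}.} (i) Take $\Lambda=O\Lambda_d$, where $O$ is uniform on the orthogonal group, and let $0<\delta\le1/2$. For $k\in\Lambda_d^*\setminus\{0\}$, the vector $\tau^{1/d}Ok$ is uniform on the shell
$$
\{\xi:(1-\delta)|k|^d\le|\xi|^d\le(1+\delta)|k|^d\},
$$
whose volume is proportional to $\delta|k|^d$. A point $\xi$ lies in $\mathrm O(|\xi|^d)$ of these shells, and each of them has $|k|^d\ge2|\xi|^d/3$. Hence \eqref{sigma} holds with $M=\mathrm O(1/\delta)$ and $r=2^{-1/d}r_d$. Since $\E\tau=1$,
$$
\int\varphi\sigma=z_d\,\E\tau^{-\beta}=z_d(1+\mathrm O(\delta^2)).
$$
Now apply Proposition \ref{P1}, with $\delta^2$ in place of its $\varepsilon$, and take $\delta$ to be a small multiple of $\varepsilon^{1/2}$.

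(ii) Write $r=r_d$, and assume that $K:=\Kl(Q,B)<\infty$. Let $\nu_N:=\sum w_i\delta_{t_i}-\mathbf 1_\D dx$, and define the measure $S_N$ on $\R^d$ by
$$
\int\psi\,dS_N:=\E\int\psi(N^{-1/d}\xi)|\wh\nu_N(\xi)|^2d\xi .
$$
By \eqref{spec}, $\int\varphi\,dS_N=N^\beta e^2(Q_N,B)$. As $(r-|\xi|)_+^2/\varphi(\xi)$ is bounded, we can pass to a subsequence along which
$$
\int\varphi\,dS_N\to K,\qquad\int(r-|\xi|)_+^2dS_N\to J<\infty .
$$
Lemma \ref{L2} with $b=\mathbf 1_\D$ and $p=1$ gives
\begin{equation}\label{test}
\liminf\int\wh g\,dS_N\ge g(0)-\wh g(0)
\end{equation}
for admissible $g$ if $d=1$, and for weakly admissible $g$ if $d=2$.

\emph{Step 1: little mass lies well inside the sphere $|\xi|=r$.} We claim that
\begin{equation}\label{stab}
K\ge z_d+\kappa J
\end{equation}
with $\kappa>0$ depending only on $\alpha$. For $d=1$, this follows from \eqref{test} and Lemma \ref{L3}. For $d=2$, the function $g=G_s-f_s$ is nonnegative, hence weakly admissible. By (F1) and Poisson summation, $g(0)-\wh g(0)=\sum_{k\in\Lambda_2^*\setminus\{0\}}\wh G_s(k)$. Then \eqref{test} and (F2) give
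$$
\liminf\int\wh G_s\,dS_N\ge\sum_{k\in\Lambda_2^*\setminus\{0\}}\wh G_s(k)+\kappa_0J\,\mathbf 1_{[1,2]}(s).
$$
Integration against $\lambda(ds)$, with \eqref{phi} and Fatou's lemma, proves \eqref{stab}. In particular, $K\ge z_d$. From now on, let $K\le z_d+\varepsilon$, so that $J\le\varepsilon/\kappa$.

\emph{Step 2: a fixed amount of mass lies close to this sphere.} For $d=1$, let $h:=F$, which is admissible by Lemma \ref{L1}. For $d=2$, let $h(x):=\wh f(rx)$ with $f$ from (F3). This function is weakly admissible, and $\wh h(\xi)=f(\xi/r)/f(0)$. In both cases,
$$
h(0)=\wh h(0)=1,\qquad\wh h(\xi)\le C_0(r-|\xi|)_+
$$
with an absolute constant $C_0$. Let $0<\delta\le1$ and $W:=\{\xi:||\xi|-r|\le r\delta\}$. Then
$$
\wh h\Big(\frac{\xi}{1+\delta}\Big)\le C_0(r\delta+r-|\xi|)_+\le2C_0r\delta\,\mathbf 1_W(\xi)+\frac{2C_0}{r\delta}(r-|\xi|)_+^2 .
$$
Apply \eqref{test} to $g(x)=(1+\delta)^dh((1+\delta)x)$, for which $g(0)-\wh g(0)\ge\delta$. We get
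$$
\delta\le2C_0r\delta\,\liminf S_N(W)+\frac{2C_0\varepsilon}{\kappa r\delta}.
$$
Choose $\delta:=(4C_0\varepsilon/(\kappa r))^{1/2}$, which is at most one if $\varepsilon_0$ is small. Then $\liminf S_N(W)\ge1/(4C_0r)$, while the volume $|W|$ is $\mathrm O(\varepsilon^{1/2})$.

\emph{Step 3: a field with spectrum in the shell.} Let $Y_N$ be the centered stationary Gaussian field with variance $a_N:=\frac14(2\pi rN^{1/d})^{-\alpha}$ whose spectral measure is uniform on $N^{1/d}W$. On this set, $|\xi|\le2rN^{1/d}$. Since $\sin^2x\le|x|^\alpha$,
$$
d_{Y_N}(t,t+s)=\frac{4a_N}{N|W|}\int_{N^{1/d}W}\sin^2(\pi\xi\cdot s)d\xi\le|s|^\alpha .
$$
So $Y_N\in\HC(\D,1)$. On the other hand,
\begin{equation}\label{witness}
N^\beta e^2(Q_N,Y_N)=N^\beta\frac{a_NS_N(W)}{N|W|}=\frac{S_N(W)}{4(2\pi r)^\alpha|W|}\ge C_1\varepsilon^{-1/2}
\end{equation}
for all large $N$ in the subsequence, with $C_1>0$ depending only on $\alpha$.\eop

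\noindent\textit{Proof of Corollary \ref{C2}.} Here \eqref{witness} is available for every small $\varepsilon$. Hence there are integers $N_1<N_2<\dots$ and centered stationary isotropic Gaussian fields $Z_k\in\HC(\D,1)$, each with compact spectrum and variance at most one, such that
$$
N_k^\beta e^2(Q_{N_k},Z_k)\ge k4^k .
$$
Take $B,Z_1,Z_2,\dots$ independent and put $X:=B+\sum_{k\ge1}2^{-k}Z_k$. Each ratio $d_{Z_k}(0,s)/|s|^\alpha$ is at most one. It tends to zero as $s\to0$, because $d_{Z_k}(0,s)=\mathrm O(|s|^2)$. By dominated convergence, $X\in\LS(\D,1)$. By independence, $N_k^\beta e^2(Q_{N_k},X)\ge k$, which proves the first assertion.

The infimum equals $z_d$ by Theorem \ref{T3}. A sequence attaining it would have $\Kl(Q,B)=z_d$, and therefore $\Ku(Q,X)=\infty$ for the field just constructed, a contradiction.\eop

\end{document}
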